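# How Your Worst Data Can Correct Your Best: A Critical Learning Rate for Curriculum SGD on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2025) argue that data order, learning rate (LR) decay and checkpoint averaging should be designed together. In a quadratic model whose data bias is linear in the quality rank, their design reaches loss $M^{-2/3}$ from $M$ samples. We determine how far this rate can be improved, in their model and in its extension to several domains with fixed positive definite Hessians. We allow every one-pass order, stable LR schedule and nonnegative averaging rule chosen from the ranks and Hessians, without seeing sample values. The optimal loss is $\Theta(M^{-2/3})$ if the peak LR is at most a critical value $\eta_c$, and $\Theta(M^{-1})$ above it. At $\eta_c$, the update matrices of the domains cease to share an invariant cone. The threshold is $1$ in the original model, but with three domains it can be $0$. Ascending-quality order with a nonincreasing LR never beats $M^{-2/3}$. Above the threshold, if the Hessians are known only within a small error $\Delta$, the optimal exponent is $1-\Theta(1/\log(1/\Delta))$. Finally, on an open set of Hessians, averaging beats every decay-only plan by a factor of order $M^{1/3}$ at every stable peak LR.

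## 1 Introduction

A quality curriculum saves the best data for the end of training. Luo et al. (2025) observe that LR decay weakens the updates made on exactly this data, and they recommend moderate decay together with checkpoint averaging. For corpora with several domains, they sort each domain and interleave the sorted lists. Their quadratic example supports this advice. Uniform sampling has constant loss, while ascending order with moderate decay or averaging has loss of order $M^{-2/3}$.

Later work optimizes data schedules in models with a common feature covariance (Zhu et al., 2026) or simultaneously diagonal covariances (Wen et al., 2026). These analyses ask when scarce good data should be spent. They do not use bad data to remove the bias of good data.

Such a correction is statistically natural. If bad data are biased in the same direction as good data, only more so, then subtracting a little of the bad data cancels the bias. However, SGD descends on every sample, and checkpoint averaging uses nonnegative weights. We therefore ask: *Can the data order make ordinary training subtract its worst data, and if so, when?*

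**Our Contributions.** We answer this question for quadratic losses with linear quality bias, and for plans that do not see sample values.

- For all Hessians, ascending order with a nonincreasing LR and any nonnegative averaging has loss $\Omega(M^{-2/3})$ (Theorem 2.1).
- Over all plans, the optimal loss jumps from $\Theta(M^{-2/3})$ to $\Theta(M^{-1})$ at a critical LR, which we characterize exactly (Theorem 3.1). A sign condition on three domains with no common invariant subspace makes it zero (Proposition 3.1).
- A polynomial improvement survives small fixed errors in the Hessians, and we determine the order of the loss in the exponent (Theorem 3.2).
- We give conditions under which no decay schedule can replace averaging. They are also necessary when the mean Hessian is the identity (Theorem 4.1).

## 2 Ascending Order Cannot Improve on $M^{-2/3}$

**Problem Setup.** There are $K$ domains with symmetric positive definite Hessians $H_1,\dots,H_K\in\mathbb R^{d\times d}$. Domain $k$ contains the samples
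$$x_{k,i}=w^*+\frac iM\,\delta_k+\xi_{k,i},\qquad i=0,\dots,M-1 .$$
Rank $0$ is best, and we call $i/M$ the *defect* of the sample. The bias directions $\delta_k$ are unknown. The noise vectors are independent and centered, with identity covariance.

Let $T=KM$. Step $t$ uses a sample $x_t$ with domain $k_t$ and defect $q_t$. The SGD iterates and the output are
$$w_t=w_{t-1}-\eta_tH_{k_t}(w_{t-1}-x_t),\qquad \bar w=\sum_{s=1}^T\mu_sw_s .$$
Put $\beta=\max_k\|H_k\|$, and fix a *stable* peak LR $\eta\in(0,2/\beta)$.

A *plan* consists of an ordering of the $T$ samples, rates $\eta_t\in[0,\eta]$, and a probability vector $\mu$. It may be random and may depend on $M$ and the Hessians. It may not depend on $w^*$, the $\delta_k$ or the noise. Since $\eta_t=0$ is allowed, plans include data filtering. The *risk* of a plan is
$$\mathcal R=\sup\bigl\{\mathbb E\|\bar w-w^*\|^2:\ \|w_0-w^*\|\le1,\ \max_k\|\delta_k\|\le1\bigr\}.$$
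Asymptotics are in $M$. Constants may depend on $d$, $K$, $\eta$ and the Hessians.

The example of Luo et al. has $K=1$ and $H_1=I$, in the normalization of their proofs. It has bias of scale $L$ in one coordinate and $\mathrm{Uniform}(-L,L)$ noise in the other. Our results cover it, because for $H_1=I$ only the trace of the noise covariance matters.

**Ascending Order + Any Decay + Any Averaging.** The *ascending order* goes through the ranks $M-1,\dots,0$ and visits all $K$ domains at each rank. This is Algorithm 2 of Luo et al. for domains of equal size.

**Theorem 2.1.** *For all Hessians and every stable $\eta$, the optimal risk among plans with ascending order and nonincreasing LR is $\Theta(M^{-2/3})$.*

All proofs are in Appendices B–E.

**Alternating Order + Constant LR + Averaging.** Another order does better, already in the original example. Let $M$ be even. Use the worse half of the data at odd steps and the better half at even steps, with constant LR $4/3$. Then
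$$w_{2j}=\tfrac19w_{2j-2}+\tfrac43x_{2j}-\tfrac49x_{2j-1}.$$
Summing over $j$ shows that the plain average of the even iterates is
$$\bar w=\tfrac32\,\bar x_{\rm better}-\tfrac12\,\bar x_{\rm worse}+\frac{w_0-w_M}{4M}.$$
The two halves have mean defects $1/4$ and $3/4$, up to $O(1/M)$, so their biases cancel. The expected loss $\frac12\mathbb E\|\bar w-w^*\|^2$ is $(1+o(1))\,5L^2/(6M)$.

Here the negative weight comes from overshooting, since the LR exceeds $1$. With several domains, overshooting is not needed.

## 3 Unlocking the Rate $1/M$ Above a Critical Learning Rate

### 3.1 Invariant Cones Decide the Optimal Rate

A *cone* means a closed convex cone that is not $\{0\}$ and contains no line. A family of matrices *shares a cone* if some cone in $\mathbb R^d$ is mapped into itself by every member. Define
$$\eta_c=\max\{a\ge0:\ I-aH_1,\dots,I-aH_K\text{ share a cone}\}.$$
Lemma B.3 shows that the set on the right is the interval $[0,\eta_c]$.

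**Theorem 3.1.** *For all Hessians and every stable $\eta$, the optimal risk over all plans is*
$$\Theta(M^{-2/3})\quad\text{if }\eta\le\eta_c,\qquad\qquad\Theta(M^{-1})\quad\text{if }\eta>\eta_c .$$
*Both rates are attained with the constant LR $\eta$ and equal weights on a subset of the checkpoints.*

For one domain, $\eta_c=1/\lambda_{\min}(H_1)$. Thus $\eta_c=1$ in the original example. The averaging theorem of Luo et al. assumes an LR of at most $1$, and this is exactly the range of peak LRs in which its exponent is optimal. With Gaussian noise, no estimator beats the order $1/M$, even if the data are unbiased.

**Lookahead Order + Constant LR + Averaging.** Write $A_k=I-\eta H_k$. For a word $\alpha=(\alpha_1,\dots,\alpha_j)$ in the domain labels, put $A_\alpha=A_{\alpha_1}\cdots A_{\alpha_j}$. Above the threshold, there is a finite identity
$$I+\sum_\alpha p_\alpha A_\alpha=0,\qquad p_\alpha\ge0. \tag{1}$$
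The updates that follow a sample multiply its bias by some $A_\alpha$. Identity (1) says that a positive combination of these transported biases vanishes.

Our plan draws the domains and the saved checkpoints at random in advance. It then places worse samples just before the words that appear in (1). The domain mixture stays uniform in the averaging window, and only the ranks depend on what comes next.

**Beyond Linear Bias.** Suppose the bias is a $C^2$ function of the defect that vanishes at $0$, with bounded first and second derivatives. For $\eta>\eta_c$, the same construction gives risk $O(M^{-4/5})$ (Appendix D).

### 3.2 With Three Domains, the Critical Learning Rate Can Vanish

Call the Hessians *frustrated* if both of the following hold:

- They have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$.
- Three of them have a simple smallest eigenvalue, with unit eigenvectors satisfying $\langle v_1,v_2\rangle\langle v_2,v_3\rangle\langle v_3,v_1\rangle<0$.

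The second condition means that the three flattest directions cannot be oriented to have pairwise nonnegative inner products.

**Proposition 3.1.** *For frustrated Hessians, the matrices $e^{-\tau H_k}$ ($\tau\ge0$, $k\le K$) share no cone, and $\eta_c=0$. If $d\ge2$ and the $H_k$ are independent uniformly random rotations of fixed matrices with simple spectra, they are frustrated with probability at least $1-(3/4)^{\lfloor K/3\rfloor}$.*

For an explicit example, take $0<\varepsilon<1$ and
$$H_k=(1+\varepsilon)I-2\varepsilon v_kv_k^\top,\qquad v_k=\bigl(\cos\tfrac{k\pi}3,\ \sin\tfrac{k\pi}3\bigr),\qquad k=1,2,3. \tag{2}$$
These matrices have mean $I$ and no common eigenvector, and the triple product is $-1/8$. Hence Hessians arbitrarily close to those of the original example admit the rate $1/M$ at every stable peak LR.

### 3.3 Approximate Hessians Still Give a Polynomial Improvement

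Identity (1) depends on the Hessians. Let $\mathcal R_\Delta^*$ be the smallest risk that one plan can guarantee for all symmetric $H_1',\dots,H_K'$ with $\max_k\|H_k'-H_k\|\le\Delta$.

**Theorem 3.2.** *Let $\eta_c<\eta<2/\beta$. There are constants $a_1,a_2,\Delta_0>0$ such that, for every fixed $\Delta\in(0,\Delta_0]$ and all sufficiently large $M$,*
$$M^{-1+a_1/\log(1/\Delta)}\ \le\ \mathcal R_\Delta^*\ \le\ M^{-1+a_2/\log(1/\Delta)}.$$

The upper bound uses powers of (1). The lower bound uses analytic continuation. A plan that cancels the bias near the given Hessians must also have fairly small bias at a small multiple of the identity, where cancellation is impossible. It must therefore concentrate on few samples.

## 4 When Learning Rate Decay Cannot Replace Averaging

Call a plan *decay-only* if it outputs $w_T$. Its order is arbitrary, and its LR need not be monotone. We call the matrices $e^{-\tau H_k}$ the *forward flows* and the matrices $e^{\tau H_k}$ the *reverse flows*, where $\tau\ge0$ and $k\le K$.

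**Theorem 4.1.** *Let $\eta$ be stable.*

1. *If the forward flows share a cone, or the reverse flows do, then the optimal decay-only risk is $\Theta(M^{-2/3})$. This applies whenever $\eta_c>0$.*
2. *If $\frac1K\sum_kH_k=I$ and the forward flows share no cone, then the optimal decay-only risk is $\Theta(M^{-1})$. With a suitable order, it is attained by the constant LR $\eta$ followed by the rates $\min(\eta,1/l)$, $l=1,\dots,n$, for some $n=\Theta(M)$.*

The schedule in part 2 has the same shape as the one for which Luo et al. prove constant loss under ascending order.

**A Separation at Arbitrarily Small Learning Rates.** Extend each matrix in (2) to $\mathrm{diag}(10,H_k)$ on $\mathbb R^3$. Along each reverse flow, $x_1^2-x_2^2-x_3^2$ has positive derivative at every nonzero boundary point of the cone $\{x_1\ge\|(x_2,x_3)\|\}$. The reverse flows therefore preserve this cone, and they still do after a small perturbation.

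A generic small perturbation removes all common invariant subspaces and keeps the triple product negative. We obtain a nonempty open set of frustrated Hessians to which part 1 applies. These domains nearly agree on their sharpest direction and disagree on their flattest ones.

The table collects the optimal orders of the risk.

| Setting | Ascending order, nonincreasing LR, averaging | Best decay-only plan | Best plan |
|---|---|---|---|
| $\eta\le\eta_c$ | $M^{-2/3}$ | $M^{-2/3}$ | $M^{-2/3}$ |
| $0<\eta_c<\eta$ | $M^{-2/3}$ | $M^{-2/3}$ | $M^{-1}$ |
| Frustrated, reverse flows share a cone | $M^{-2/3}$ | $M^{-2/3}$ | $M^{-1}$ |
| Frustrated, mean Hessian $I$ | $M^{-2/3}$ | $M^{-1}$ | $M^{-1}$ |

## 5 Conclusion

In this quadratic model, co-design is limited to $M^{-2/3}$ exactly when the updates share a cone. Otherwise a suitable order uses bad data to cancel bias and reaches $1/M$.

The results are asymptotic. Their constants are not uniform in the Hessians or the peak LR, and we make no empirical claim about language models. The decay-only rate remains open when the mean Hessian is anisotropic and neither family of flows shares a cone.

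## A Related Work

**Data Schedules and LR Schedules.** The closest work is Luo et al. (2025), who introduce the model and obtain the one-domain rate $M^{-2/3}$. Their lower bounds concern uniform sampling and particular schedules. Song et al. (2014) show that the best order of clean and noisy data depends on the LR. Zhu et al. (2026) optimize quality and batch-size schedules when quality means label variance. Wen et al. (2026) optimize a two-source mixture with diagonal covariances and a common minimizer. The last two models have no rank-dependent bias and no noncommuting Hessians.

**Noncommuting Domains.** Rukhovich et al. (2025) and Sweeney (2026) use Lie brackets to predict the local effect of exchanging two domains. Our question is when such effects change the statistical rate.

**Mathematical Tools.** Removing boundary bias with signed weights is classical in local regression (Fan and Gijbels, 1996). What is new here is the condition under which SGD with nonnegative averaging can produce such weights. Steering a linear system with inputs of one sign goes back to Brammer (1972) and Evans and Murthy (1977). Common invariant cones are studied by Rodman et al. (2009) and Protasov (2010). Lemma B.3 is a variant of known cone criteria, proved here for completeness. The continuation estimate in Appendix D uses standard methods (see Trefethen, 2020).

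## B Preliminary

Norms are operator norms unless marked $F$. The letters $C,c$ denote positive constants independent of $M$ and of the plan.

Fix $\rho$ with $\max_k\|A_k\|<\rho<1$, and set $\gamma=(1-\rho)/\eta$. Then $H_k\succeq\gamma I$. By convexity, $\|I-aH_k\|\le1-\gamma a$ for $a\in[0,\eta]$. Define
$$\Phi_{s,t}=(I-\eta_sH_{k_s})\cdots(I-\eta_{t+1}H_{k_{t+1}}),\qquad \phi_{s,t}=\prod_{t<i\le s}(1-\gamma\eta_i).$$
Submultiplicativity and telescoping give
$$\|\Phi_{s,t}\|\le\phi_{s,t},\qquad \sum_{t=1}^s\gamma\eta_t\phi_{s,t}\le1. \tag{3}$$
Unrolling SGD gives $\bar w=W_0w_0+\sum_{t\ge1}W_tx_t$, where
$$W_0=\sum_s\mu_s\Phi_{s,0},\qquad R_t=\sum_{s\ge t}\mu_s\Phi_{s,t},\qquad W_t=\eta_tR_tH_{k_t}.$$
These weights satisfy $\sum_{t\ge0}W_t=I$, and (3) gives $\sum_{t\ge0}\|W_t\|\le C$. Put
$$V=\sum_{t\ge0}\|W_t\|^2,\qquad B_k=\sum_{t:\,k_t=k}q_tW_t .$$
Given the plan, the mean squared error is
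$$\Bigl\|W_0(w_0-w^*)+\sum_kB_k\delta_k\Bigr\|^2+\sum_{t\ge1}\|W_t\|_F^2.$$
It follows that
$$\mathcal R\asymp\mathbb E\Bigl[V+\sum_k\|B_k\|^2\Bigr]. \tag{4}$$
For the lower bound in (4), average over independent uniformly random unit vectors $w_0-w^*,\delta_1,\dots,\delta_K$.

**Lemma B.1.** *Every plan has $\mathcal R\ge c/M$. Let $u$ be a unit vector, possibly depending on the realized plan, and let $Q=\sum_{t\ge1}q_t\|W_t^\top u\|$. For every integer $n\ge1$,*
$$1\le C\sqrt{n\mathcal R}+\frac Mn\,\mathbb EQ. \tag{5}$$
*In particular, if $\mathbb EQ\le C\sqrt{\mathcal R}+C(\log M)/M$, then $\mathcal R=\Omega(M^{-2/3})$.*

*Proof.* We have $1\le\sum_{t\ge0}\|W_t^\top u\|\le\sqrt{(T+1)V}$, which gives the first claim. In this sum, the initialization and the at most $Kn$ samples of rank below $n$ contribute at most $\sqrt{(Kn+1)V}$. The remaining samples have $q_t\ge n/M$ and contribute at most $MQ/n$. Taking expectations gives (5). For the last claim, take $n=\lceil M^{2/3}\rceil$. ∎

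Call the last $n$ steps the *window*. Call the weights *$n$-regular* if $\|W_t\|\le C/n$ in the window and $\sum_{t=0}^{T-n}\|W_t\|\le C/n$. Such weights have $V\le C/n$.

**Lemma B.2.** *The weights are $n$-regular in each of the following cases:*

*(a) The LR is constantly $\eta$, and $\mu$ is uniform on at least $n/4$ steps, all in the window.*

*(b) The plan is decay-only, and step $l$ of the window has LR $\min(\eta,1/(\gamma l))$.*

*In either case, ascending order with $n=\lceil M^{2/3}\rceil$ has risk $O(M^{-2/3})$.*

*Proof.* For (a), sum the bounds $\mu_s\|\Phi_{s,t}\|\le4\rho^{s-t}/n$. For (b), let $l_0=\lceil1/(\gamma\eta)\rceil$. For $l\ge l_0$ we have $\phi_{T,T-n+l}=l/n$, so the corresponding weight has norm at most $\beta/(\gamma n)$. By (3), all earlier weights have total norm at most $Cl_0/n$.

Ascending order has $q_t\le n/M$ in the window. Hence (4) gives $\mathcal R\le C(1/n+n^2/M^2)$. ∎

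**Lemma B.3.**

*(a) Every cone $\mathcal C$ contains a unit vector $v$ such that $\langle v,x\rangle\ge c\|x\|$ on $\mathcal C$, for some $c>0$.*

*(b) The set defining $\eta_c$ is a compact interval containing $0$. If $\eta_c>0$, the forward flows share a cone.*

*(c) Let $\mathcal S$ consist of all finite products, including $I$, of a family of symmetric matrices that shares no cone. Then every element of $\mathrm{span}\,\mathcal S$ is a finite nonnegative combination of elements of $\mathcal S$.*

*Proof.* (a) The convex hull of the unit vectors in $\mathcal C$ is compact. It omits $0$, because $\mathcal C$ contains no line. Normalize its point of least norm.

(b) Symmetric matrices share a cone if and only if some unit vector $v$ satisfies $v^\top Gv\ge0$ for all their products $G$. One direction follows from (a). Conversely, by symmetry the vectors $Gv$ then have pairwise nonnegative inner products. So the closed convex cone they generate is invariant and contains no line.

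Applied to $I-aH_k$, this criterion is closed in $a$ by compactness of the sphere. It holds at $a=0$ and fails for $a>1/\lambda_{\min}(H_1)$. If $a'<a$, then $I-a'H_k$ is a convex combination of $I$ and $I-aH_k$, so it preserves the same cone. Finally, $e^{-\tau H_k}=\lim_j(I-\tau H_k/j)^j$.

(c) Let
$$\mathcal D=\{X\in\mathrm{span}\,\mathcal S:\ \mathrm{tr}(G^\top X)\ge0\text{ for all }G\in\mathcal S\}.$$
This set is closed, convex and contains no line. It is invariant under left multiplication by $\mathcal S$, because $\mathcal S$ is closed under transposition.

Suppose $\mathcal D\ne\{0\}$. Let $\mathcal D_i$ consist of its elements whose first $i$ columns vanish, and take the largest $i$ with $\mathcal D_i\ne\{0\}$. Let $\mathcal C$ be the set of $(i+1)$-st columns of elements of $\mathcal D_i$. On $\mathcal D_i$, this column vanishes only at $0$. Hence $\mathcal C$ is nonzero and closed. If $X,Y\in\mathcal D_i$ have opposite $(i+1)$-st columns, then $X+Y=0$, and so $X=0$. Thus $\mathcal C$ is a shared cone, a contradiction.

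Therefore $\mathcal D=\{0\}$. By separation, the nonnegative combinations of $\mathcal S$ are dense in its span. A dense convex subset of a finite-dimensional space is the whole space. ∎

The next lemma realizes prescribed mean defects without reusing samples.

**Lemma B.4.** *Fix domains $k_t$ and targets $y_t\in[1,Z]$ in the window, where $n\ge2$ and $n(Z+2)\le M$. There is a random order with these domains such that, for any fixed matrices $Y_t$,*
$$\mathbb E\Bigl\|\sum_{t>T-n}\Bigl(q_t-\frac{ny_t}M\Bigr)Y_t\Bigr\|_F^2\le\sum_{t>T-n}\|Y_t\|_F^2 .$$
*Moreover, $q_t\le n(Z+2)/M$ in the window.*

*Proof.* Let $\pi$ be a uniformly random bijection from the window to $\{0,\dots,n-1\}$. Independently for each $t$, round $y_t-\frac{n-1}{2n}$ without bias to a neighboring integer $J_t$. At step $t$, use rank $nJ_t+\pi(t)$. These ranks lie in $[0,n(Z+2))$, are distinct modulo $n$, and have means $ny_t$. Put all unused samples before the window.

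Rounding contributes at most $\frac14(n/M)^2\sum\|Y_t\|_F^2$ to the mean square. Distinct values of $\pi$ have correlation $-1/(n-1)$, so $\pi$ contributes
$$\frac{n^2-1}{12M^2}\Bigl(\frac n{n-1}\sum\|Y_t\|_F^2-\frac1{n-1}\Bigl\|\sum Y_t\Bigr\|_F^2\Bigr)\le\frac16\sum\|Y_t\|_F^2 .\qquad∎$$

## C Proofs in Section 2

**Proof of Theorem 2.1.** Lemma B.2(a) gives the upper bound.

For the lower bound, call the $K$ steps with a common rank a *round*. Fix a checkpoint $s$, and let it lie in round $m+1$. Since $\eta_t\Phi_{s,t}H_{k_t}=\Phi_{s,t}-\Phi_{s,t-1}$, summation by parts gives
$$\sum_{t\le s}q_t\eta_t\Phi_{s,t}H_{k_t}+q_1\Phi_{s,0}=q_sI+\frac1M\sum_{j=0}^{m-1}\Phi_{s,(m-j)K}. \tag{6}$$
Let $\sigma_j$ be the total LR in rounds $m-j+1,\dots,m$. Since the LR is nonincreasing, $\sigma_j$ is convex in $j$, with $\sigma_0=0$. For $b=\lceil\beta/\gamma\rceil$, this implies $\sigma_j\ge b\,\sigma_{\lfloor j/b\rfloor}$. The same summation by parts, applied to $\phi$, now gives
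$$\sum_{t\le s}q_t\gamma\eta_t\phi_{s,t}\le q_s+\frac1M\sum_{j<m}e^{-\gamma\sigma_j}\le q_s+\frac bM\sum_{j<m}e^{-\beta\sigma_j}. \tag{7}$$

Let $\bar H=\frac1K\sum_kH_k$. We claim that
$$\sum_{j<m}\bigl\|\Phi_{s,(m-j)K}-e^{-\sigma_j\bar H}\bigr\|\le C\log M. \tag{8}$$
Let $a_r$ be the first LR of round $r$. For $r\le m$, all rates in that round lie in $[a_{r+1},a_r]$. If their sum is $\tau$, the product of the round's update matrices differs from $e^{-\tau\bar H}$ by at most $C(a_r^2+a_r-a_{r+1})$. The product for the part of round $m+1$ up to step $s$ differs from $I$ by at most $Ca_{m+1}$.

Make these replacements one round at a time, starting with the earliest. The error in round $r\le m$ is multiplied on the left by a matrix of norm at most $\phi_{s,rK}$. For every $r\le m+1$, the norms of its right factors, summed over $j$, total at most
$$\sum_{i<M}e^{-\gamma ia_r}\le C\min(M,1/a_r).$$
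So the left side of (8) is at most
$$C+C\sum_{r\le m}a_r\phi_{s,rK}+C\sum_{r\le m}(a_r-a_{r+1})\min(M,1/a_r).$$
The first sum is bounded, by (3) and $a_r\le(a_r-a_{r+1})+\eta_{rK}$. The second is at most $\int_0^\eta\min(M,1/a)\,da=O(\log M)$. This proves (8).

Every unit vector $u$ satisfies $u^\top e^{-\sigma\bar H}u\ge e^{-\beta\sigma}$. Combining (6)–(8) and averaging with the weights $\mu_s$ gives
$$Q\le C\,u^\top\Bigl(\sum_kB_k+q_1W_0\Bigr)u+\frac{C\log M}M .$$
Now apply (4) and Lemma B.1. ∎

## D Proofs in Section 3

Both new upper bounds follow from one lemma. Let $F=\sum_\alpha f_\alpha\alpha$ be a polynomial in $K$ noncommuting variables, with nonnegative coefficients and constant term at least $1$. Write
$$F(A)=\sum_\alpha f_\alpha A_\alpha,\qquad Z(F)=\sum_\alpha f_\alpha(2K)^{|\alpha|}.$$
Both expressions are multiplicative in $F$.

**Lemma D.1.** *Let $F$ have degree $\ell$, let $n\ge2$, and suppose $n(Z(F)+2)\le M$. There is a plan with constant LR $\eta$ and equal checkpoint weights, using the Hessians only through the choice of $F$, such that*
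$$\mathcal R\le C\Bigl(\frac{\ell+1}n+\frac{n^2}{M^2}\|F(A)\|^2\Bigr).$$
*The constant is uniform over $F$ and over all Hessians with $\max_k\|A_k\|\le\rho$.*

*Proof.* **The plan.** For every $t>T-n$, independently draw a uniform domain $k_t$ and a fair bit $\chi_t$. The draws with $t>T$ are auxiliary, and we extend $\Phi$ to them with LR $\eta$.

Let $N$ count the steps in the window with $\chi_t=1$. If $N\ge n/4$, average these $N$ checkpoints. Otherwise output $w_T$.

For a word $\alpha$ of length $j$, define the event
$$E_{t,\alpha}=\{(k_{t+j},\dots,k_{t+1})=\alpha,\quad \chi_t=\dots=\chi_{t+j-1}=0\}.$$
It has probability $(2K)^{-j}$. Given the draws, apply Lemma B.4 with the targets
$$y_t=\sum_\alpha f_\alpha(2K)^{|\alpha|}\mathbf 1[E_{t,\alpha}]\in[1,Z(F)].$$

**Reduction to a stationary sum.** By Hoeffding's inequality, $N<n/4$ has probability at most $e^{-n/8}$. This event contributes $O(1/n)$ to (4). On its complement, the weights are $n$-regular.

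Put $S_t=\sum_{s=t}^\infty\chi_s\Phi_{s,t}$, so that $\|S_t\|\le1/(1-\rho)$. In the window,
$$W_t=\frac\eta N\bigl(S_t+O(\rho^{T-t})\bigr)H_{k_t}.$$
By regularity and Lemma B.4, $B_k$ therefore equals
$$\frac\eta N\Bigl(\sum_{T-n<t\le T}X_t\Bigr)H_k,\qquad X_t=\frac{ny_t}M\,\mathbf 1[k_t=k]\,S_t,$$
up to an error of mean square $O(1/n)$. Also $\|X_t\|\le C$, since $ny_t\le M$.

**The mean.** On $E_{t,\alpha}$, we have $S_t=S_{t+|\alpha|}A_\alpha$. The matrix $S_{t+|\alpha|}$, the event $E_{t,\alpha}$ and the label $k_t$ depend on disjoint sets of draws. With $\bar S=\mathbb ES_t$, this gives
$$\mathbb EX_t=\frac n{KM}\,\bar S\,F(A).$$

**The fluctuation.** Let $j>\ell$. Truncating $S_t$ shows that $X_t$ is within $C\rho^j$ of a function of the draws at times $t,\dots,t+j-1$. These draws are independent of $X_{t+j}$. So the covariances at lag $j$ are $O(\rho^j)$, while those at lags up to $\ell$ are $O(1)$. Hence
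$$\mathbb E\Bigl\|\sum_t(X_t-\mathbb EX_t)\Bigr\|_F^2\le C(\ell+1)n.$$
Using $1/N\le4/n$ and (4) completes the proof. ∎

**Proof of Theorem 3.1.** Suppose $\eta\le\eta_c$. Then all matrices $I-aH_k$ with $a\in[0,\eta]$ preserve one cone $\mathcal C$. Let $u$ be the vector given by Lemma B.3(a). These matrices are symmetric and $\mu\ge0$, so $R_t^\top u\in\mathcal C$. Therefore
$$Q\le\beta\sum_tq_t\eta_t\|R_t^\top u\|\le C\sum_tq_t\eta_t\,u^\top R_tu=C\,u^\top\Bigl(\sum_kB_kH_k^{-1}\Bigr)u .$$
By (4), $\mathbb EQ\le C\sqrt{\mathcal R}$. Lemma B.1 gives the lower bound, and Lemma B.2(a) matches it.

Suppose $\eta>\eta_c$. Applying Lemma B.3(c) to $-I$ yields (1). Thus $P=1+\sum_\alpha p_\alpha\alpha$ satisfies $P(A)=0$. Lemma D.1 with $F=P$ and $n=\lfloor M/(Z(P)+2)\rfloor$ gives risk $O(1/M)$. Lemma B.1 matches it. ∎

For a $C^2$ bias, use the same plan with a general $n$. The linear Taylor term is handled as above. On the event $N\ge n/4$, the remainder contributes at most $C\sum_tq_t^2\|W_t\|\le C(n^2/M^2+1/n)$ to the error. The risk is therefore $O(1/n+n^4/M^4)$, which is $O(M^{-4/5})$ for $n=\lceil M^{4/5}\rceil$.

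**Proof of Proposition 3.1.** Label the three domains $1,2,3$, and suppose the forward flows preserve a cone $\mathcal C$. Then so do the projections
$$\Pi_i=v_iv_i^\top=\lim_{\tau\to\infty}e^{\tau\lambda_{\min}(H_i)}e^{-\tau H_i}.$$
The matrix $\Pi_1\Pi_2\Pi_3\Pi_1$ is a negative multiple of $\Pi_1$. Since $\mathcal C$ contains no line, $\Pi_1\mathcal C=\{0\}$. Then $\mathrm{span}\,\mathcal C$ is a nonzero proper subspace invariant under every $H_k$, a contradiction. Lemma B.3(b) gives $\eta_c=0$.

For the random model, assume $K\ge3$. Each of $H_1,H_2$ has finitely many invariant subspaces, and almost surely they have no nontrivial one in common.

Let $\theta\in[0,\pi/2]$ be the angle between the lines through $v_1$ and $v_2$. Given these lines, the triple product is negative with probability $\theta/\pi$. The density of $\theta$ is proportional to $\sin^{d-2}\theta$, which is nondecreasing, so $\mathbb E\theta/\pi\ge1/4$. Disjoint triples are independent. ∎

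**Proof of Theorem 3.2.** Take $\Delta_0$ small enough that all allowed Hessians satisfy $\|I-\eta H_k'\|\le\rho$. We shrink it further as needed.

*Upper bound.* Let $P$ be as above, and let $Z=Z(P)>1$. For $A_k'=I-\eta H_k'$, we have $\|P(A')\|\le C\Delta\le\sqrt\Delta$. Apply Lemma D.1 with
$$F=P^m,\qquad m=\Bigl\lceil\frac{\log M}{\log(1/\Delta)}\Bigr\rceil,\qquad n=\Bigl\lfloor\frac M{Z^m+2}\Bigr\rfloor .$$
Then $\|F(A')\|^2\le\Delta^m\le1/M$, so the risk is at most $CmZ^m/M$. Since $Z^m\le Z\,M^{\log Z/\log(1/\Delta)}$, we may take $a_2=2\log Z$.

*Lower bound.* Fix a plan, and let $\mathcal R$ be its worst risk over the allowed Hessians. We may assume $\mathcal R\le M^{-1/2}$.

For $z\in\mathbb C$, let $W_t(z)$ be the weights of this plan for the matrices $H_k(z)=(1-z)H_k+z\gamma I$. Let $f(z)$ be the $(1,1)$ entry of $\mathbb E\sum_tq_tW_t(z)$. This polynomial has three properties.

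1. For $z\in[0,1]$, we have $\|I-\eta H_k(z)\|\le\rho$. So there is a constant $r>0$ such that this norm is at most $(1+\rho)/2$ within distance $r$ of $[0,1]$. There, (3) holds with $\gamma/2$ in place of $\gamma$, and $|f|\le C$.
2. For real $|z|\le h:=\Delta/\beta$, the matrices $H_k(z)$ are allowed. By (4), $|f(z)|\le CM^{-1/4}$.
3. We have $W_t(1)=\gamma\eta_t\sum_{s\ge t}\mu_s\phi_{s,t}\,I$, so $\|W_t(0)\|\le(\beta/\gamma)\|W_t(1)\|$. Hence $\mathbb EQ\le(\beta/\gamma)f(1)$, where $Q$ is computed at $z=0$ for any unit $u$.

Assume $h\le r/4$. Apply Hadamard's three-circles theorem to $f(h(\zeta+\zeta^{-1})/2)$, with radii $1$, $r/(2h)$ and $r/h$. On the middle circle, it gives the bound $CM^{-\omega/4}$, where $\omega=\log2/\log(r/h)$. The image of that circle is an ellipse with minor semiaxis $r/4-h^2/r\ge r/8$. By the maximum principle, $|f(z)|\le CM^{-\omega/4}$ for $|z|\le r/8$.

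Now suppose $|f|\le CM^{-b}$ on a disk of radius $r/8$ centered in $[0,1]$. The three-circles theorem with radii $r/8$, $r/4$ and $r/2$ gives $|f|\le CM^{-b/2}$ on the concentric disk of radius $r/4$. We can thus move the center by up to $r/8$, at the cost of halving $b$. After $\lceil8/r\rceil$ moves,
$$f(1)\le CM^{-a},\qquad a=c/\log(1/\Delta).$$
By property 3, $\mathbb EQ\le C'M^{-a}$. Taking $n=\lceil2C'M^{1-a}\rceil$ in (5) yields $\mathcal R=\Omega(M^{-1+a})$. So we may take $a_1=c/2$. ∎

## E Proofs in Section 4

**Proof of Theorem 4.1, part 1.** Lemma B.2(b) gives the upper bound, and Lemma B.3(b) gives the assertion about $\eta_c>0$. For the lower bound, we show that a decay-only plan with small variance must stay close to gradient flow.

Write $\Phi_t=\Phi_{T,t}$, $E_t=e^{-\eta_tH_{k_t}}$, $\Psi_{s,t}=E_s\cdots E_{t+1}$ and $\Psi_t=\Psi_{T,t}$. Telescoping gives
$$\Phi_t-\Psi_t=\sum_{s>t}\Phi_s\,(I-\eta_sH_{k_s}-E_s)\,\Psi_{s-1,t}.$$
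The middle factor has norm $O(\eta_s^2)$. Also $\|E_t\|\le1-\gamma\eta_t/2$, so $\sum_{t\le s}\eta_t\|\Psi_{s,t}\|\le2/\gamma$. Therefore
$$D:=\sum_t\eta_t\|\Phi_t-\Psi_t\|\le C\sum_s\eta_s^2\|\Phi_s\|.$$
Since $\eta_s\|\Phi_s\|\le\|W_s\|/\gamma$, the terms with $\|\Phi_s\|>\sqrt V$ sum to at most $\sqrt V/\gamma^2$. If there are other terms, let $s_0$ be the last one. They satisfy $\|\Phi_s\|\le\sqrt V\phi_{s_0,s}$, so by (3) they sum to at most $\eta\sqrt V/\gamma$. Thus $D\le C\sqrt V$.

Let $\mathcal C$ be the shared cone. There is a unit vector $u$ with $\Psi_t^\top u\in\mathcal C$ for all $t$:

- For the forward flows, take any unit vector in $\mathcal C$.
- For the reverse flows, take a nonzero $x\in\mathcal C$ and normalize $E_T^{-1}\cdots E_1^{-1}x$. Then $\Psi_t^\top u$ is a positive multiple of $E_t^{-1}\cdots E_1^{-1}x\in\mathcal C$.

With $v$ from Lemma B.3(a),
$$Q\le\beta\sum_tq_t\eta_t\|\Psi_t^\top u\|+\beta D\le C\sum_tq_t\eta_t\,u^\top\Psi_tv+\beta D\le C\Bigl\|\sum_kB_kH_k^{-1}\Bigr\|+CD .$$
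Hence $\mathbb EQ\le C\sqrt{\mathcal R}$, and Lemma B.1 applies. ∎

**Proof of Theorem 4.1, part 2.** Lemma B.1 gives the lower bound. For the upper bound, we first cancel the bias in continuous time and then discretize.

*A path whose biases cancel.* Let $\mathcal S$ be the set of finite products of forward flows. Its span $\mathcal A$ is an algebra that contains each $H_k$ and $H_k^{-1}$. By Lemma B.3(c), finitely many $g_1,\dots,g_m\in\mathcal S$ positively span $\mathcal A$.

By the Lie product formula and the assumption on the mean Hessian,
$$e^{\tau H_k}=e^{K\tau}\exp\Bigl(-\tau\sum_{j\ne k}H_j\Bigr)$$
is a limit of positive multiples of elements of $\mathcal S$. The same is therefore true of $U^{-1}g_i$ for every $U\in\mathcal S$. So any product of forward flows can be extended on the right to approximate $g_i$ arbitrarily well, up to positive scaling.

For a list of segments $(\kappa_1,\tau_1),\dots,(\kappa_p,\tau_p)$, with domains $\kappa_j$ and durations $\tau_j>0$, set
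$$U_0=I,\qquad U_j=U_{j-1}e^{-\tau_jH_{\kappa_j}},\qquad G_j=U_{j-1}-U_j.$$
Build the list as follows. For each pair $(i,k)$, extend it until the current product approximates $g_i$ up to scaling. Then append a short segment of domain $k$. The matrix $G_j$ of this segment approximates $g_iH_k$ up to positive scaling.

For each $k$, the matrices $g_iH_k$ positively span $\mathcal A$. This property survives small perturbations within $\mathcal A$. We can thus arrange that $\{G_j:\kappa_j=k\}$ positively spans $\mathcal A$ for every $k$.

Express $-U_pH_k/K-\sum_{\kappa_j=k}G_j$ as a nonnegative combination of these matrices. This gives numbers $b_j\ge1$ with
$$\frac1KU_pH_k+\sum_{j:\,\kappa_j=k}b_jG_j=0\qquad\text{for every }k. \tag{9}$$
None of these choices depends on $M$.

*The plan.* Let $n=\lfloor M/(\max_jb_j+2)\rfloor$. Index the window by $l=1,\dots,n$, and use the LR $\min(\eta,1/l)$. Put $\theta_j=e^{-(\tau_1+\dots+\tau_j)}$, with $\theta_0=1$.

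- Steps with $\theta_jn<l\le\theta_{j-1}n$ use domain $\kappa_j$ and target $b_j$.
- Steps with $l\le n':=\lfloor\theta_pn\rfloor$ cycle through the domains and use target $1$.

Assign the ranks by Lemma B.4.

*The weights.* For large $n$, the product of the update matrices in segment $j$ is $e^{-\tau_jH_{\kappa_j}}+O(1/n)$. The weights in that segment have norm $O(1/n)$, and they telescope to $G_j+O(1/n)$.

In the cyclic part, for $l\ge l_0:=\lceil1/\eta\rceil$ and in window indices,
$$\Phi_{n',l}=\frac l{n'}\prod_{i=l+1}^{n'}\Bigl(I+\frac{I-H_{k_i}}{i-1}\Bigr)=\frac l{n'}\bigl(I+O(1/l)\bigr),$$
with later factors on the left. Indeed, $\sum_k(I-H_k)=0$, so a complete cycle starting at $i$ contributes $I+O(i^{-2})$. The one incomplete cycle contributes $I+O(1/l)$.

Step $l$ therefore has weight $U_pH_{k_l}/n'+O(1/(ln))$. By (3), all weights before step $l_0$, including $W_0$, have total norm $O(1/n)$. So the weights are $n$-regular, and the cyclic weights of domain $k$ sum to $U_pH_k/K+O((\log n)/n)$.

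By (9), the sum of $y_tW_t$ over the steps of domain $k$ in the window is $O((\log n)/n)$. Lemma B.4 then gives $\mathbb E\|B_k\|^2=O(1/n)$. By (4), the risk is $O(1/M)$. ∎
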